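# The First-Order Trade-off Between Run Length, Delay and Training Size for Gaussian Mean Changes with an Arbitrary Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li (2021) proposed two rules for detecting a change in the mean of Gaussian vectors when the initial mean is known only through a training sample. We determine how well any rule can do in this problem. For every dimension and covariance matrix, we bound the average run length (ARL) in terms of the training size and the worst-case conditional expected detection delay (EDD) for changes of a given Euclidean size. The exponent in the bound is an explicit saddle value. With known covariance, it is attained to first order whenever it and the delay diverge.

In a high-dimensional moderate-deviation regime, the bound is attained without knowing or estimating the covariance. In that regime, a training sample of $r<1$ times the ideal delay multiplies the minimax delay by $(r+1/r)/2$. A rule that detects an immediate change in comparable time pays this factor also for larger changes occurring after half the nominal ARL. If early false alarms are limited as well, the minimax factor is $r/(r-1)$ for $r>\sqrt2$ and diverges for $r<\sqrt2$.

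## 1. Introduction

Suppose that independent observations arrive one at a time and that their mean shifts after an unknown time $\tau$. A stopping rule is judged by its ARL when nothing changes and by its EDD when something does. If the initial mean is unknown, a training sample of size $n_0$ is needed. This paper asks which combinations of ARL, EDD and $n_0$ are possible.

For completely specified distributions, the optimal delay at ARL $\gamma$ is asymptotically $\log\gamma$ divided by the Kullback–Leibler information (Lorden 1971; Pollak 1985; Lai 1998). Pollak and Siegmund (1991) analysed rules for a univariate normal mean with a training sample. Mei (2006) treated unknown pre-change parameters by fixing the delay and maximizing the ARL, a formulation that we adopt. Saha and Ramdas (2026) obtained first-order optimal delays for two fixed unknown laws, when many more than $\log\gamma$ observations precede the change.

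In high dimensions, Chen, Wang and Samworth (2022) and Moen (2025) gave delay guarantees at the level of rates. Moen (2025) and Tang et al. (2026) also bounded from below the number of pre-change observations needed when the probability of a false alarm is controlled. Liu, Gao and Samworth (2021) found a sharp constant for dense changes in the offline problem. Our starting point is Li (2021), who allowed both means and the covariance $\Sigma$ to be unknown and built max-type and sum-type rules from U-statistics. For a change of Euclidean size $\Delta$, Li's max-type delay formula has a leading term of order $\{\mathrm{tr}(\Sigma^2)\log\gamma\}^{1/2}/\Delta^2$, in which $n_0$ does not appear.

We bound the ARL of all stopping rules under Li's criteria (Theorem 1). For known $\Sigma$, the bound is first-order sharp whenever the delay and the exponent diverge, with no condition on the dimension or the eigenvalues (Theorem 2). In a moderate-deviation regime it has a closed form, and a rule built from Li's U-statistic attains it without using $\Sigma$ (Theorem 3).

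The bound shows that the cost of a short training sample need not fade as data accumulate. A change just after training differs from no change only through the training sample. A rule that detects such a change quickly must therefore reserve its long runs for rare training samples that speak strongly against it. To average $\gamma$, these runs must be much longer than $\gamma$. This forces a very low false alarm rate, and hence slow detection, at late times.

It is known that an ARL constraint can be met through rare long runs; see Mei (2008) and especially Ramdas (2026), whose example is the closest precursor of our construction. Following Yakir (2008), Ramdas recommends also requiring $P_\infty(T\le t)\le t/\gamma$. Theorem 4 solves that version of the problem in the moderate-deviation regime.

Section 2 defines the criteria and the rules. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

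## 2. Criteria and Stopping Rules

Let $X_{1-n_0},\dots,X_0$ be the training sample and $X_1,X_2,\dots$ the monitored observations. They are independent, with law $N_p(\mu_0,\Sigma)$ for $i\le\tau$ and $N_p(\mu_1,\Sigma)$ for $i>\tau$, where $0\le\tau\le\infty$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p>0$, and $v=\mathrm{tr}(\Sigma^2)$. For a possibly randomized stopping time $T\ge1$, put

$$\mathrm{ARL}(T)=\inf_{\mu_0}E_\infty T,\qquad \mathrm{EDD}_\Delta(T;\tau)=\sup_{\|\mu_1-\mu_0\|\ge\Delta}E_\tau(T-\tau\mid T>\tau),$$

and $\mathrm{EDD}_\Delta(T)=\sup_{\tau\ge0}\mathrm{EDD}_\Delta(T;\tau)$. An expectation conditional on a null event is taken to be zero.

For $0\le\nu<1/\lambda_1$ and $0\le\alpha\le1$, define

$$G(\nu)=-\tfrac12\{\log\det(I_p-\nu\Sigma)+\nu\,\mathrm{tr}\,\Sigma\},\qquad \Omega_\alpha(\nu)=\alpha G(\nu)-G(\alpha\nu),$$

$$A(x)=\sup_\nu\{\nu x/2-G(\nu)\},\qquad B_\alpha(y)=\sup_\nu\{(1-\alpha)\nu y/2-\Omega_\alpha(\nu)\}.$$

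The exponent that governs the problem, and its quadratic approximation, are

$$L(x,y)=\min_{0\le\alpha\le1}\{\alpha A(x)+B_\alpha(y)\},\qquad \Psi(x,y)=\frac{x^2-(x-y)_+^2}{4v}.$$

Write $h(m,n)=mn/(m+n)$. For disjoint samples $I,J$ with sample covariance matrices $S_I,S_J$, and with $h=h(|I|,|J|)$, let

$$W(I,J)=h\|\bar X_I-\bar X_J\|^2-\mathrm{tr}\,\Sigma,$$

$$U(I,J)=h\Big(\|\bar X_I-\bar X_J\|^2-\frac{\mathrm{tr}\,S_I}{|I|}-\frac{\mathrm{tr}\,S_J}{|J|}\Big).$$

The second is Li's statistic, a multiple of that of Chen and Qin (2010). If the two samples have constant means differing by $\delta$, both statistics have expectation $h\|\delta\|^2$, which we call the *signal*.

We now construct three rules for a target delay $D$. Fix an integer $K\ge20$ and set

$$\epsilon=\frac1K,\quad b=\Big\lfloor\frac{D}{(K+1)(K+2)}\Big\rfloor,\quad d=K^2b,\quad N=K^3b,$$

$$n=\min(n_0,N),\qquad y_0=h(n,N)\Delta^2.$$

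Only the last $n$ training observations are used. The monitored stream is cut into batches, each containing $Kb$ *main* and $b$ *auxiliary* observations. A rule stops at the end of a batch as soon as one of the following devices signals.

**The detector.** For $g\ge K^2$, let $I_g$ be the main observations of batches $g-K^2+1,\dots,g$. For $0\le g<K^2$, let $I_g$ be the training sample. For $1\le k\le K^2$, let $J_{g,k}$ be the main observations of batches $g+2,\dots,g+k+1$. Given a statistic $S\in\{W,U\}$, the detector signals at batch $j$ if

$$\max\{S(I_g,J_{g,k}):\ g\ge g_0,\ 1\le k\le K^2,\ g+k+1=j\}>x_0 .$$

**The clock.** The *reference block* consists of the $N$ auxiliary observations of batches $K^2+1,\dots,K^2+K^3$. Let $Y_0$ be the statistic $U$ comparing it with the training sample. The later batches are grouped into rounds of $2K^3$ batches. In round $i$, let $Y_i$ be the statistic $U$ for two disjoint sets of auxiliary observations, of sizes $n$ and $N$. The clock can signal at the end of any round, as specified below.

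**The coins.** A fair coin is tossed after each of the first $2K^2$ batches, and heads is a signal.

The rules are as follows.

- **Rule $T^{(1)}$, for known $\Sigma$.** Use all three devices, with $S=W$, $g_0=K^2$ and $x_0=h(N,d)\Delta^2/(1+4\epsilon)$. Let $\pi=e^{-(1-\epsilon)A(x_0)}$. Let $\zeta$ be $h(n,N)^{1/2}$ times the difference between the training and reference averages, and put
$$Q=\tfrac{\nu}{2}\{y_0-\zeta'(I_p-\nu\Sigma)^{-1}\zeta\}-\tfrac12\log\det(I_p-\nu\Sigma),$$
with $\nu$ chosen in A.4. The training sample *passes* with probability $\min(1,\pi e^Q)$. After a pass, each round signals independently with probability $\pi$. Otherwise the first round signals.

- **Rule $T^{(2)}$, for unknown $\Sigma$.** Use all three devices, with $S=U$ and the same $g_0,x_0$. Put $u=(1-\epsilon)x_0$ and $w=\min\{u,(1-\epsilon)y_0\}$. The training sample passes if $Y_0\le w-u$. After a pass, round $i$ signals if $Y_i\le-u$. Otherwise the first round signals.

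- **Rule $T^{(3)}$, for unknown $\Sigma$ and few early false alarms.** Omit the coins. Take $S=U$, $g_0=0$, $x_0=h(n,d)\Delta^2/(1+4\epsilon)$ and $w=\min\{\sqrt2x_0,(1-\epsilon)y_0\}$. Round $i$ signals if $Y_i\le\max(Y_0,0)-w$.

The last two rules depend only on $(n_0,D,\Delta,K)$. They need no variance estimate, because the replicates $Y_i$ have exactly the null distribution of $Y_0$.

## 3. Asymptotic Results

### 3.1 Average run length (ARL)

The first theorem is non-asymptotic. It applies even to rules that know $\Sigma$.

**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $\Delta,\Delta_1>0$, let $1\le D_1\le D$, and let $t_0\ge0$ be an integer. If $\mathrm{EDD}_\Delta(T;0)\le D$ and $\mathrm{EDD}_{\Delta_1}(T;\tau)\le D_1$ for all $\tau\ge t_0$, then*

$$\mathrm{ARL}(T)\le t_0+C_\eta D\exp\{(1+\eta)L(D_1\Delta_1^2,\,n_0\Delta^2)\}.$$

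*Moreover, $L\le\Psi$.*

Let $\Gamma$ be the supremum of $\mathrm{ARL}(T)$ over all rules with $\mathrm{EDD}_\Delta(T)\le D$, where the rules may use $\Sigma$. Below, limits are taken along arbitrary sequences of $(p,\Sigma,n_0,\Delta,D)$.

**Theorem 2.** *Suppose that $D\to\infty$ and $L=L(D\Delta^2,n_0\Delta^2)\to\infty$. Then*

$$\log(\Gamma/D)=\{1+o(1)\}L.$$

*More precisely, for each $\eta>0$ there is a $K$ such that $T=T^{(1)}$ eventually satisfies $\mathrm{ARL}(T)\ge De^{(1-\eta)L}$ and*

$$\mathrm{EDD}_{c\Delta}(T)\le D\min(1,\ c^{-2}+\eta)\quad\text{for all }c\ge1.\tag{3.1}$$

For fixed $p$ and $\Sigma$, the definitions give $L(x,y)\sim\min(x,y)/(2\lambda_1)$ as $x,y\to\infty$. In fixed dimension, therefore, a delay longer than $n_0$ does not improve the exponent to first order. In high dimension it does.

**Theorem 3.** *Suppose that $n_0,D\to\infty$, that $\Psi=\Psi(D\Delta^2,n_0\Delta^2)\to\infty$, and that $D\Delta^2\lambda_1/v\to0$. Then*

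$$\log(\Gamma/D)=\{1+o(1)\}\,\frac{\Delta^4\{D^2-(D-n_0)_+^2\}}{4\,\mathrm{tr}(\Sigma^2)}.$$

*For each $\eta>0$ there is a $K$ such that $T^{(2)}$ eventually satisfies (3.1) and has ARL at least $De^{(1-\eta)\Psi}$.*

If the eigenvalues are bounded away from zero and infinity, the last hypothesis reads $D\Delta^2=o(p)$. Some such hypothesis is needed: since $L\le n_0\Delta^2/(2\lambda_1)$, we have $L/\Psi\to0$ when $n_0\le D$ and $D\Delta^2\lambda_1/v\to\infty$.

Next, let $\Gamma^\circ$ be the supremum of those $\gamma$ for which some rule with $\mathrm{EDD}_\Delta(T)\le D$ satisfies

$$P_\infty(T\le t)\le t/\gamma\quad\text{for all }t\ge0\text{ and all }\mu_0.\tag{3.2}$$

A geometric run length with mean $\gamma$ satisfies (3.2). Conversely, (3.2) implies an ARL of at least $\gamma/2$.

**Theorem 4.** *Let $m=\min(n_0,D)$. Suppose that $m\to\infty$, $m^2\Delta^4/v\to\infty$ and $m\Delta^2\lambda_1/v\to0$. Then $\log(\Gamma^\circ/D)=\{1+o(1)\}\Psi^\circ$, where*

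$$\Psi^\circ=\frac{\Delta^4}{4v}\min\Big\{\Big(\frac{n_0D}{n_0+D}\Big)^2,\ \frac{n_0^2}{2}\Big\}.$$

*For each $\eta>0$ there is a $K$ such that $T^{(3)}$ eventually has $\mathrm{EDD}_\Delta\le D$ and satisfies (3.2) with $\gamma=De^{(1-\eta)\Psi^\circ}$.*

### 3.2 Expected detection delay (EDD)

Given $\gamma$, define the *ideal delay* $d_*$ and the number $\ell_*$ by

$$\ell_*=\log(\gamma/d_*)=d_*^2\Delta^4/(4v).$$

Put $\kappa(r)=(r+1/r)/2$ for $r<1$, and $\kappa(r)=1$ for $r\ge1$.

**Corollary 1.** *Suppose that $d_*\to\infty$, $\ell_*\to\infty$, $\ell_*\lambda_1^2/v\to0$ and $n_0/d_*\to r\in(0,\infty)$.*

*(i) The infimum of $\mathrm{EDD}_\Delta$ subject to $\mathrm{ARL}\ge\gamma$ is $\{\kappa(r)+o(1)\}d_*$.*

*(ii) If $\mathrm{ARL}(T)\ge\gamma$ and $\mathrm{EDD}_\Delta(T;0)\le d_*e^{o(\ell_*)}$, then for every fixed $c\ge1$,*
$$\sup_{\tau\ge\gamma/2}\mathrm{EDD}_{c\Delta}(T;\tau)\ge\{\kappa(r)-o(1)\}\,d_*/c^2.$$

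*(iii) The infimum of $\mathrm{EDD}_\Delta$ subject to (3.2) is $\{r/(r-1)+o(1)\}d_*$ if $r>\sqrt2$. It is $d_*(\gamma/d_*)^{1-r^2/2+o(1)}$ if $r<\sqrt2$.*

Part (ii) is sharp by (3.1). A rule designed only for size $c\Delta$ can achieve delay $\{\kappa(rc^2)+o(1)\}d_*/c^2$. Hence, when $r<1$ and $c>1$, no rule is first-order minimax at both sizes $\Delta$ and $c\Delta$.

When $\log d_*=o(\log\gamma)$, we have $d_*\sim a\sqrt{2v}/\Delta^2$ with $a=\sqrt{2\log\gamma}$. This is the leading term in Li's lower expression for the max-type EDD at threshold $a$. In the regime of the corollary, no rule improves on it, and it is attainable exactly when $r\ge1$. Under (3.2) it is not attainable for any finite $r$.

Theorem 3 also covers much shorter training samples. For example, let $\Sigma=I_p$, $\Delta=1$ and $\log p\ll\log\gamma\ll n_0\ll\sqrt{p\log\gamma}$. The minimax delay at ARL $\gamma$ is then asymptotic to $2p\log\gamma/n_0$.

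The last result explains why our rules avoid a single initial estimate of $v$.

**Proposition 1.** *Consider the max-type and sum-type rules of Li (2021), with window length $4\le H<n_0$, any positive thresholds, and $v$ estimated from the training sample as in that paper. Both have $\mathrm{EDD}_\Delta=\infty$ for every $\Delta>0$.*

The cause is that very long runs select training samples that overestimate $v$. The proposition concerns the supremum over $\tau$, so it does not conflict with Li's simulations of an immediate change.

## 4. Conclusion and Discussion

For known $\Sigma$, the function $L$ gives the first-order trade-off in every dimension, provided that the delay and $L$ diverge. Under the hypotheses of Theorems 3 and 4, ignorance of $\Sigma$ costs nothing at a prescribed delay. Choosing $D$ to meet a prescribed $\gamma$ still requires the value of $v$.

The rules $T^{(1)}$ and $T^{(2)}$ show that Theorem 1 is sharp, but they usually stop early when there is no change, and we do not recommend them for monitoring. Theorem 4 is the more useful guide to training size. We have not determined the cost of an unknown $\Sigma$, or the optimum under (3.2), outside the moderate-deviation regime. We also make no claim about the finite-sample efficiency of the rules.

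## Appendix: Technical Details

Unless otherwise specified, $c,C$ denote positive absolute constants, and subscripts show any dependence. In A.3–A.6, $K$ is fixed and large, and statements hold eventually along the sequence considered.

### A.1. Preliminary bounds

We have

$$G(\nu)=\sum_{i\ge2}\frac{\nu^i\,\mathrm{tr}(\Sigma^i)}{2i},\qquad \Omega_\alpha(\nu)=\sum_{i\ge2}(\alpha-\alpha^i)\frac{\nu^i\,\mathrm{tr}(\Sigma^i)}{2i}.$$

All coefficients are nonnegative. For $0<s\le1$, replacing $\nu$ by $s\nu$ therefore gives

$$A(sx)\ge s^2A(x),\quad B_\alpha(sy)\ge s^2B_\alpha(y),\quad L(sx,sy)\ge s^2L(x,y).\tag{A.1}$$

These functions are nondecreasing in $x$ and $y$. Keeping only the terms $i=2$ gives $A(x)\le x^2/(4v)$ and $B_\alpha(y)\le(1-\alpha)y^2/(4\alpha v)$. The choice $\alpha=\min(1,y/x)$ proves $L\le\Psi$.

The maximizer $\nu_x$ in $A(x)$ solves $G'(\nu_x)=x/2$. Since $\nu G'(\nu)\ge2G(\nu)$,

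$$\nu_x^2v/4\le G(\nu_x)\le A(x)\le\nu_xx/2\le2A(x).\tag{A.2}$$

By convexity, $\Omega_\alpha(\nu)\le(1-\alpha)\nu G'(\nu)$. Taking $\nu=\nu_x$ gives $B_\alpha(2x)\ge(1-\alpha)A(x)$. As $B_1=0$,

$$L(x,y)\le A(x),\quad\text{with equality for }y\ge2x.\tag{A.3}$$

We work in whitened eigen-coordinates. Let $\xi\sim N_p(\theta,I_p)$ and $\mathcal E(\theta)=\sum_j\lambda_j\theta_j^2$. An average of $m$ observations with mean $\delta$ corresponds to $\mathcal E(\theta)=m\|\delta\|^2$. Mixtures over random signs and over spheres, used below, are standard in minimax testing (Ingster and Suslina 2003).

**Lemma 1.** *Let $0<\epsilon\le1/20$ and $y>0$.*

*(a) A test with power at least $\epsilon/2$ on $\{\mathcal E(\theta)\ge y\}$ has size at least $c_\epsilon e^{-(1+C\epsilon)A(y)}$ at $\theta=0$.*

*(b) Let $0<\alpha<1$ and $k=(1-\epsilon)(1-\alpha)/\alpha$. There is a prior on $\{\mathcal E(\theta)\ge y\}$ whose mixture likelihood ratio $\Lambda$ against $\theta=0$ satisfies*
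$$\log E_0\Lambda^{-k}\le(1+C\epsilon)B_\alpha(y)/\alpha+C_\epsilon .$$

*Proof of (a).* Let $\nu=\nu_{(1+\epsilon)y}$ and $z_j=\nu\lambda_j$. Draw the $\theta_j$ independently from $N(0,z_j/(1-z_j))$. Then $\mathcal E(\theta)$ has mean $2G'(\nu)=(1+\epsilon)y$.

The shell $\{y\le\mathcal E(\theta)\le(1+2\epsilon)y\}$ has prior probability at least $c_\epsilon$. To see this, write $\mathcal E(\theta)$ divided by its mean as a weighted average of independent $\chi_1^2$ variables. At most $64/\epsilon^2$ weights exceed $\epsilon^2/64$, and the corresponding variables all lie within $\epsilon/4$ of 1 with probability at least $c_\epsilon$. By Chebyshev's inequality, the remaining sum is within $\epsilon/4$ of its mean with probability at least $1/2$.

The likelihood ratio of the Gaussian mixture satisfies $\log\Lambda=\frac12\sum z_j(\xi_j^2-1)-G(\nu)$. For $\theta$ in the shell, this has mean

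$$\nu\mathcal E(\theta)/2-G(\nu)\le(1+2\epsilon)^2A(y).$$

Its variance is at most $2G(\nu)+\nu\mathcal E(\theta)\le CA(y)$, by (A.1) and (A.2). Thus $\log\Lambda\le(1+C\epsilon)A(y)+C_\epsilon$ with $P_\theta$-probability at least $1-\epsilon/4$. Under the mixture, this inequality and rejection occur together with probability at least $c_\epsilon\epsilon/4$. Changing measure proves (a).

*Proof of (b).* For $z<1$, put

$$\omega(z)=\tfrac12\{\log(1-\alpha z)-\alpha\log(1-z)\},\qquad t(z)=\frac{\alpha z}{(1-z)(1-\alpha z)}.$$

Then $\Omega_\alpha(\nu)=\sum_j\omega(\nu\lambda_j)$ and $\omega'(z)=(1-\alpha)t(z)/2$. The function $t(z)$ is negative for $z<0$ and increases from $0$ to $\infty$ on $[0,1)$. Hence, for $t>0$,

$$\beta(t)=\sup_{z<1}\{(1-\alpha)zt/2-\omega(z)\}$$

is attained where $t(z)=t$.

Round each $\lambda_j$ down to $\lambda_j^-\in\{\lambda_1(1+\epsilon)^{-i}:i\ge0\}$. Choose $\nu$ so that $z_j=\nu\lambda_j^-$ and $t_j=t(z_j)$ satisfy $\sum\lambda_j^-t_j=y$. Then

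$$\sum_j\beta(t_j)=\frac{(1-\alpha)\nu y}2-\sum_j\omega(z_j)\le B_\alpha((1+\epsilon)y)\le(1+\epsilon)^2B_\alpha(y).\tag{A.4}$$

If $z_j\le\epsilon$, take $\theta_j=\pm\sqrt{t_j}$ with a fair sign. The other coordinates form at most $C_\epsilon$ groups with a common value of $z_j$. On a group of size $m$ with $t_j=t$, take $\theta$ uniform on the sphere of radius $\sqrt{mt}$. Make all these choices independently. Then $\mathcal E(\theta)\ge y$, and $\Lambda$ is a product of factors that are independent under $P_0$.

*Sign factors.* Such a factor has the null law of $\Lambda_t=e^{-t/2}\cosh\mathcal B_t$, where $\mathcal B$ is standard Brownian motion. Itô's formula gives

$$\frac{d}{dt}E\Lambda_t^{-k}=\frac{k(k+1)}2E(\Lambda_t^{-k}\tanh^2\mathcal B_t)\le\frac{k(k+1)}2\,t\,E\Lambda_t^{-k}.$$

The inequality holds because the two factors are oppositely monotone in $|\mathcal B_t|$ and $E\tanh^2\mathcal B_t\le t$. So $\log E\Lambda_t^{-k}\le(1-\alpha)t^2/(4\alpha^2)$. Since $t(z)/z$ is increasing on $(0,1)$,

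$$\beta(t_j)\ge(1-\alpha)z_jt_j/4\ge(1-\epsilon)^2(1-\alpha)t_j^2/(4\alpha).$$

A sign factor thus contributes at most $(1+C\epsilon)\beta(t_j)/\alpha$ to $\log E_0\Lambda^{-k}$.

*Spherical factors.* Let $f$ be the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^m$. It satisfies $f''+(m-1)f'/r=f$. It also has the Bessel product representation $f(r)=\prod_i(1+r^2/j_i^2)$ with real $j_i$.

Hence $\varrho=f'/f$ has $\varrho(r)/r$ decreasing, so $\varrho'\le\varrho/r$. The differential equation then gives $\varrho^2+m\varrho/r\ge1$, an inequality of Amos (1974). At $r=m\sqrt{s(1+s)}$ it says that $\varrho\ge\sqrt{s/(1+s)}$. Integration in $s$ gives

$$\log f\big(m\sqrt{s(1+s)}\big)\ge m\{s-\tfrac12\log(1+s)\}.$$

Let $Y$ be the average of $\xi_j^2$ over the group. Define $u>0$ by $Y=u+tu^2$, and let $\iota(Y)=(Y-1-\log Y)/2$. The factor is $\tilde\Lambda=e^{-mt/2}f(m\sqrt{tY})$. Taking $s=tu$ above,

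$$-m^{-1}\log\tilde\Lambda\le t(1-u)/2-\iota(Y/u).$$

For fixed $u$, the minimum over $Y>0$ of $(1-\alpha)\iota(Y/u)+\alpha\iota(Y)$ equals $\omega(1-u)$. Therefore $-(1-\alpha)m^{-1}\log\tilde\Lambda\le\beta(t)+\alpha\iota(Y)$, and

$$-k\log\tilde\Lambda\le m\beta(t)/\alpha+(1-\epsilon)m\,\iota(Y).$$

Chernoff's bound gives $P_0\{m\iota(Y)>r\}\le2e^{-r}$. Hence $E_0\tilde\Lambda^{-k}\le(2/\epsilon)e^{m\beta(t)/\alpha}$. Multiplying over all factors and using (A.4) proves (b). ∎

### A.2. Proof of Theorem 1

The first step is the change-of-measure argument of Lai (1998). Ramdas (2026) also passes from a delay bound to a geometric tail and then to a truncated mean. The comparison through the training sample alone appears in Moen (2025) and Tang et al. (2026).

Let $P$ and $E$ refer to the law under which every observation has mean zero. Put $m=\lfloor(1+\epsilon)D_1\rfloor$ and $a=A(D_1\Delta_1^2)$. Take $\tau\ge t_0$ with $P(T>\tau)>0$. Given $T>\tau$, the event $\{T\le\tau+m\}$ is a randomized test based on the next $m$ observations. By Markov's inequality, its power is at least $1-D_1/(m+1)\ge\epsilon/2$ whenever $\|\mu_1\|\ge\Delta_1$. Sufficiency, Lemma 1(a) and (A.1) give

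$$P(T\le\tau+m\mid T>\tau)\ge\pi_0:=c_\epsilon e^{-(1+C\epsilon)a},\tag{A.5}$$

where we may assume $c_\epsilon\le1/2$.

Let $T'=(T-t_0)_+$ and $t_1=m\lceil\pi_0^{-1}\log\pi_0^{-1}\rceil$. Then $P(T'>jm)\le(1-\pi_0)^j$, so

$$E(T'-t_1)_+\le m\le2D,\qquad t_1\le C_\epsilon De^{(1+C\epsilon)a}.$$

Now take $\tau=0$ and $\mu_1=0$, and draw $\mu_0$ from the prior of Lemma 1(b) with $y=n_0\Delta^2$. The likelihood ratio of the entire sequence against $P$ is $\Lambda$, a function of the training sample. The first delay hypothesis gives $E(\Lambda T')\le D$. By Hölder's inequality,

$$E\min(T',t_1)\le\{E(\Lambda T')\}^{k/(k+1)}\{t_1E\Lambda^{-k}\}^{1/(k+1)}.$$

Since $1/(k+1)\le\min\{1,\alpha/(1-\epsilon)\}$, the right side is at most

$$C_\epsilon D\exp[(1+C\epsilon)\{\alpha a+B_\alpha(y)\}].$$

The expression in braces is finite and convex in $\alpha\in[0,1]$. Its infimum over $(0,1)$ is therefore $L(D_1\Delta_1^2,y)$. Taking $\epsilon$ small completes the proof. ∎

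### A.3. Delay and run length of the three rules

Let $M$ be the batch at which the rule stops, and let $g$ be the number of complete batches before the change. Then $\{T>\tau\}=\{M>g\}$, and on this event

$$T-\tau\le D(M-g)/(K+2).\tag{A.6}$$

Let $\pi=P_\infty(Y_1\le-u)$ for $T^{(2)}$ and $\pi=P_\infty(Y_1\le-w)$ for $T^{(3)}$. For all three rules, each round with constant mean carries its own event of probability $\pi$ that forces the clock to have signalled. Let $q$ bound the null probability that a single detector statistic exceeds $x_0$. We use the following condition.

**(D)** We have $q\to0$. A detector statistic is at most $x_0$ with probability $o(1)$, uniformly over signals at least $(1+4\epsilon)x_0$. This probability is $o(\pi)$, uniformly over signals at least $8x_0$.

**Lemma 2.** *Assume (D). For $T^{(3)}$, assume also that $P_\infty(Y_0\le0)\ge1/3$.*

*(a) Uniformly over $g\ge K^2$, $c\ge1$ and changes of size at least $c\Delta$,*
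$$E_\tau(M-g\mid M>g)\le\lceil K/c^2\rceil+1+o(1).$$

*(b) For $T^{(1)}$ or $T^{(2)}$, suppose further that $q=o(\pi)$, and that the pass probability is at most $\pi$ whenever the training and reference means differ by at least $\Delta$. Then (3.1) holds with $\eta=3\epsilon$, and*
$$\mathrm{ARL}\ge c_KD\,P_\infty(\mathrm{pass})/\pi.$$

*Proof.* (a) Let $\tilde P$ be the law conditional on no signal from the coins or the clock through batch $g$. Under $\tilde P$, the main observations keep their joint law and remain independent of the training sample.

Only the detector of $T^{(3)}$ uses the training sample. For that rule, suppose $r$ rounds have ended by batch $g$. The conditioning event has probability at most $(1-\pi)^r$ given the training sample, and at least $(1-\pi)^r/3$ unconditionally. So conditioning multiplies the density of the training sample by at most 3.

Let $H_j$ be the event that the detector signals at batch $j$. Let $V_j$ be the event that it has not signalled through batch $j$, with $V_j$ certain for $j\le0$. For $j\le g$ we have $\tilde P(H_j)\le q':=3K^2q$. With $k_0=2K^2+1$, the event $H_j$ is independent of $V_{j-k_0}$.

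We use the induction from the local lemma (Erdős and Lovász 1975). Eventually $(1-2q')^{k_0}\ge1/2$. If $\tilde P(V_i)\ge(1-2q')\tilde P(V_{i-1})$ for all $i<j$, then

$$\tilde P(H_j\cap V_{j-1})\le q'\tilde P(V_{j-k_0})\le2q'\tilde P(V_{j-1}),$$

which gives the same inequality for $i=j$. Thus $\tilde P(V_{g-k_0})\le2\tilde P(V_g)$. Consequently, conditioning on $M>g$ at most doubles the probability of any event determined by the main observations after batch $g-K^2$.

Let $k=\lceil K/c^2\rceil$. The statistic with indices $(g,k)$ has signal at least $(1+4\epsilon)x_0$, because $h(N,kKb)\ge(k/K)h(N,d)$. The statistic with indices $(g,K^2)$ has signal at least $N\Delta^2/2\ge8x_0$. Let $F_1,F_2$ be the events that these two statistics fail to exceed $x_0$.

Let $M'$ count the batches after $g$ up to the end of the first round that begins after batch $g+1$ and in which the forcing event occurs. Then $EM'\le C_K/\pi$, and $M'$ is independent of the pair of events $F_2$ and $\{M>g\}$. Finally,

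$$M-g\le k+1+K^2\mathbf 1_{F_1}+M'\mathbf 1_{F_2}.$$

Condition (D) now gives (a).

(b) If $g<K^2$, the event $\{M>g\}$ depends only on the coins, and the reference block is entirely post-change. The expected number of rounds until the clock signals is at most $1+P_\tau(\mathrm{pass})/\pi\le2$. So the clock signals after at most $6K^3$ batches on average, and

$$E_\tau(M-g\mid M>g)\le2+2^{-K^2}\,6K^3\le3.$$

Together with (a) and (A.6), this proves (3.1).

With no change, the three devices are independent. The coins never signal with probability $2^{-2K^2}$. Given a pass, the clock is silent for $\lfloor1/(2\pi)\rfloor$ batches with probability at least $1/2$. The same holds for the detector, since $q=o(\pi)$. Each batch contains at least $c_KD$ observations, so the ARL bound follows. ∎

Since $D\to\infty$, we also have

$$h(N,d)\ge(1-C\epsilon)D,\qquad h(n,d)\ge(1-C\epsilon)h(n_0,D),\qquad y_0\ge(1-C\epsilon)\min(n_0,3D)\Delta^2.\tag{A.7}$$

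### A.4. Proof of Theorem 2

The upper bound on $\Gamma$ is Theorem 1 with $t_0=0$, $D_1=D$ and $\Delta_1=\Delta$. For the lower bound we apply Lemma 2 to $T^{(1)}$.

*The detector.* Put $a=A(x_0)$, which diverges by (A.1), (A.3) and (A.7). Under the null, $\log Ee^{\nu W/2}=G(\nu)$. We may therefore take $q=e^{-a}=o(\pi)$. If the signal is $\mathcal E$, then for $\nu\ge0$,

$$\log Ee^{-\nu W/2}\le\frac{\nu^2v}4-\frac{\nu\mathcal E}{2(1+\nu\lambda_1)}.$$

Take $\nu=s\nu_{x_0}$ with $0<s\le1$. For $\mathcal E\ge(1+s)x_0$, (A.2) gives

$$\log P(W\le x_0)\le s^2a-sa\Big\{\frac{\mathcal E}{(1+s)x_0}-1\Big\}.$$

With $s=\epsilon$ and $\mathcal E\ge(1+4\epsilon)x_0$, this is at most $-\epsilon^2a$. With $s=1$ and $\mathcal E\ge8x_0$, it is at most $-2a$. Thus (D) holds.

*Passing after an early change.* Exponential-quadratic test functions such as $e^Q$ are used by Juditsky and Nemirovski (2016). A Gaussian integral gives $Ee^Q=\exp\{\nu(y_0-\|E\zeta\|^2)/2\}$. This is at most 1 when the two means differ by at least $\Delta$, so the pass probability is then at most $\pi$.

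*Passing under the null.* Put $a'=(1-\epsilon)a$. Then $P_\infty(\mathrm{pass})/\pi=E_\infty e^{\min(a',Q)}$. Another Gaussian integral gives

$$\phi_\nu(\alpha):=\log E_\infty e^{\alpha a'+(1-\alpha)Q}=\alpha a'+(1-\alpha)\nu y_0/2-\Omega_\alpha(\nu).$$

This function is continuous, convex in $\alpha\in[0,1]$ and concave in $\nu$. The minimax theorem (Sion 1958), together with (A.1), (A.3) and (A.7), gives

$$\ell:=\sup_\nu\min_\alpha\phi_\nu(\alpha)=\min_\alpha\{\alpha a'+B_\alpha(y_0)\}\ge(1-C\epsilon)L.$$

Choose $\bar\nu$ with $\min_\alpha\phi_{\bar\nu}(\alpha)\ge\ell-1$, and use $\nu=(1-\epsilon)\bar\nu$ in the rule. Since $\Omega_\alpha(\nu)\le(1-\epsilon)^2\Omega_\alpha(\bar\nu)$,

$$\phi_\nu(\alpha)\ge(1-\epsilon)(\ell-1)+\epsilon\,\Omega_\alpha(\nu).\tag{A.8}$$

Let $\alpha$ minimize $\phi_\nu$, with minimum $\phi^*$. Let $P^*$ be the null law tilted by $e^{(1-\alpha)Q}$. Then

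$$E_\infty e^{\min(a',Q)}=e^{\phi^*}E^*\exp\{-\alpha(a'-Q)_+-(1-\alpha)(Q-a')_+\}.\tag{A.9}$$

Optimality of $\alpha$ gives $E^*Q\le a'$ if $\alpha<1$, and $E^*Q\ge a'$ if $\alpha>0$.

Put $z_j=\nu\lambda_j\le1-\epsilon$. Under $P^*$, the variable $Q$ is a constant plus a Gaussian quadratic form, with variance

$$\sigma^2=\frac12\sum_j\frac{z_j^2}{(1-\alpha z_j)^2}\le\frac1{2\epsilon^2}\sum_jz_j^2 .$$

As $\Omega_\alpha(\nu)\ge\alpha(1-\alpha)\sum z_j^2/4$, (A.8) implies $\alpha(1-\alpha)\sigma^2\le2\phi^*/\epsilon^3$.

The fourth central moment of $Q$ is at most $15\sigma^4$, so $E^*|Q-E^*Q|\ge\sigma/\sqrt{15}$. By the Cauchy–Schwarz inequality, $Q$ lies on each side of its mean with probability at least $1/60$. By Chebyshev's inequality, each of the intervals $[E^*Q-11\sigma,E^*Q]$ and $[E^*Q,E^*Q+11\sigma]$ has probability at least $1/120$.

In (A.9), restrict to the first interval if $\alpha\le1/2$ and to the second otherwise. The exponent inside the expectation is then at least $-11\min(\alpha,1-\alpha)\sigma\ge-C_\epsilon\sqrt{\phi^*}$. Hence

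$$\log\{P_\infty(\mathrm{pass})/\pi\}\ge\{1-o(1)\}\phi^*\ge(1-C\epsilon)L.$$

Lemma 2(b), with $K$ large enough, completes the proof. ∎

### A.5. Proof of Theorem 3

**Lemma 3.** *Let $|I|,|J|\to\infty$, and let $\Theta\ge1$ satisfy $\Theta\lambda_1/\sqrt v\to0$. Put $Z=U(I,J)/\sqrt{2v}$. Let $Z_0$ have the null law of $Z$, with distribution function $F$. Suppose the signal is at least $s\sqrt{2v}$. The following hold uniformly in $0\le u\le\Theta$ and $s\ge0$.*

*(a) $\log Ee^{\pm uZ_0}=\{1+o(1)\}u^2/2$. Both $P(Z_0\ge u)$ and $P\{Z\le(1-\epsilon/4)s-u\}$ are at most $e^{-\{1-o(1)\}u^2/2}$.*

*(b) $F(-u)\asymp e^{-R(u)}/(1+u)$, where $R(0)=0$ and $R'(u)=\{1+o(1)\}u$.*

*(c) If $0\le w\le(1-\epsilon)s$, then $P(Z\le w-u)\le CF(-u)e^{-\epsilon uw/2}$.*

*Proof.* Gaussian sample means and covariances are independent. Hence $Z_0=\sum_ic_i(\chi_i^2-1)$, with independent $\chi_1^2$ variables, where

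$$\max_i|c_i|\le\lambda_1/\sqrt{2v},\qquad 1\le2\sum_ic_i^2\le1+\frac1{\min(|I|,|J|)-1}.$$

So $\psi(\vartheta)=\log Ee^{-\vartheta Z_0}$ has $\psi''(\vartheta)=\sum2c_i^2/(1+2\vartheta c_i)^2=1+o(1)$ for $|\vartheta|\le2\Theta$.

A noncentral chi-square variable is a central one plus an independent Poisson mixture of chi-squares. Therefore $Z$ has the law of $Z_0+\Xi$, with $\Xi\ge0$ independent of $Z_0$. For $0\le\vartheta\le2\Theta$,

$$Ee^{-\vartheta\Xi}\le\exp\Big(-\frac{\vartheta s}{1+2\vartheta\lambda_1/\sqrt{2v}}\Big)=e^{-\{1-o(1)\}\vartheta s}.\tag{A.10}$$

Chernoff's bound now gives (a).

Let $\vartheta$ solve $\psi'(\vartheta)=u$, and put $R(u)=\vartheta u-\psi(\vartheta)$. Then $R'(u)=\vartheta=\{1+o(1)\}u$. Under the law tilted by $e^{-\vartheta Z_0}$, the variable $V=-Z_0-u$ has mean zero and variance $1+o(1)$. By the Berry–Esseen theorem, its Kolmogorov distance from the corresponding normal law is $O(\lambda_1/\sqrt v)=o(1/\Theta)$. For every real $r$,

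$$F(-u-r)=e^{-R(u)-\vartheta r}\,E^*\{e^{-\vartheta(V-r)};\,V\ge r\}.$$

The integrand has total variation at most 2, so the expectation is within $o(1/\Theta)$ of its normal counterpart. That counterpart is at most $C/(1+u)$ for all $r$, and at least $c/(1+u)$ for $r=0$. This proves (b), and also

$$F(-u-r)\le CF(-u)e^{-\vartheta r}\quad\text{for all real }r.$$

Substituting $r=\Xi-w$ and using (A.10) proves (c). ∎

The upper bound in Theorem 3 follows from Theorem 1. For the lower bound, divide all statistics and thresholds by $\sqrt{2v}$, marking divided thresholds with a bar. Apply Lemma 3 with $\Theta=4\bar x_0$, and put $a=\bar x_0^2/2\to\infty$.

Part (a) allows $q=e^{-\{1-o(1)\}a}$. It bounds the two failure probabilities in (D) by $e^{-\{9\epsilon^2-o(1)\}a}$ and $e^{-\{4-o(1)\}a}$. Part (b) gives $\pi=e^{-\{(1-\epsilon)^2+o(1)\}a}$. Hence (D) holds and $q=o(\pi)$.

By (A.7),

$$\bar u\bar w\ge\{\bar u^2-(\bar u-\bar w)^2\}/2=\Psi(u,w)\ge(1-C\epsilon)\Psi\to\infty.$$

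So part (c) shows that the pass probability after an early change is $o(\pi)$. Under the null, part (b) gives

$$\frac{P_\infty(\mathrm{pass})}{\pi}=\frac{F(\bar w-\bar u)}{F(-\bar u)}\ge c\,e^{R(\bar u)-R(\bar u-\bar w)}=c\,e^{\{1+o(1)\}\Psi(u,w)}.$$

Lemma 2(b) completes the proof. ∎

### A.6. Proof of Theorem 4

*Upper bound on $\Gamma^\circ$.* Let $T$ satisfy (3.2) and $\mathrm{EDD}_\Delta(T)\le D$. Put $m'=\lfloor(1+\epsilon)D\rfloor$. Consider $\tau=0$ with

$$\mu_0=-\frac{m'\delta}{n_0+m'},\qquad \mu_1=\frac{n_0\delta}{n_0+m'}.$$

Up to time $m'$, the difference of the two sample averages is sufficient for $\delta$, and its covariance is $\Sigma/h(n_0,m')$. The test $\{T\le m'\}$ has size at most $2D/\gamma$, and power at least $\epsilon/2$ for $\|\delta\|\ge\Delta$. Lemma 1(a) gives

$$\log(\gamma/D)\le(1+C\epsilon)\,h(n_0,D)^2\Delta^4/(4v)+C_\epsilon .$$

This suffices if $n_0>D$, because the first term in $\Psi^\circ$ is then the smaller.

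Suppose $n_0\le D$. Put $t_j=n_0\Delta^2\lambda_j/v$, so that $\max t_j\to0$ and $\sum t_j^2=n_0^2\Delta^4/v\to\infty$. Let all monitored observations have mean zero. Let $P$, $P'$ and $P''$ be the laws under which the whitened training mean has coordinates $0$, $\pm\sqrt{t_j/2}$ and $\pm\sqrt{t_j}$ respectively, with independent fair signs. Then $P''$ is a mixture of immediate changes of size $\Delta$.

The log likelihood ratio of one coordinate against $P$ is $l_t(\xi)=\log\cosh(\sqrt t\,\xi)-t/2$. The expansion $\log\cosh z=z^2/2-z^4/12+O(z^6)$ shows that, under $P'$,

$$E\,l_{t_j/2}(\xi_j)=t_j^2/16+O(t_j^3),\qquad E\,l_{t_j}(\xi_j)=O(t_j^3).$$

Both variances are $O(t_j^2)$. So $\log(dP'/dP)$ and $\log(dP'/dP'')$ are both at most $\{1+o(1)\}\sum t_j^2/16$ on an event of $P'$-probability at least $1/2$. With $t=\sqrt{\gamma D}$, (3.2) and Markov's inequality give

$$2\sqrt{D/\gamma}\ge P(T\le t)+P''(T>t)\ge\tfrac12\exp\Big[-\{1+o(1)\}\frac{n_0^2\Delta^4}{16v}\Big].$$

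This is the bound corresponding to the second term in $\Psi^\circ$.

*False alarms of $T^{(3)}$.* Standardize as in A.5, with $\Theta=4\bar x_0$ and $a=\bar x_0^2/2$. Both $a$ and $\bar w$ diverge. Lemma 3(a) and Chernoff's bound with parameter $\bar w/2$ give

$$P_\infty\{Y_i\le\max(Y_0,0)-\bar w\}\le2e^{-\{1-o(1)\}\bar w^2/4}.$$

Also $q=e^{-\{1-o(1)\}a}$ and $a\ge\bar w^2/4$. At most $t/\{(K+1)b\}$ batches end by time $t$. A union bound therefore proves (3.2) with

$$\log(\gamma/D)\ge\{1-o(1)\}\bar w^2/4\ge(1-C\epsilon)\Psi^\circ,$$

where the last step uses (A.7).

*Delay of $T^{(3)}$.* Lemma 3(b) gives $\pi\ge e^{-\{2+o(1)\}a}$, so (D) holds as in A.5. The normal approximation gives $P_\infty(Y_0\le0)\to1/2$. Lemma 2(a) and (A.6) therefore bound the delay by $D$ when $g\ge K^2$.

Let $g<K^2$. Then $P_\tau(M>g)\to1$, and the statistic with indices $(g,K)$ exceeds its threshold with probability $1-o(1)$. Let $i^*$ be the round in which the clock signals. It follows that

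$$E_\tau(M-g)_+\le K+1+o(1)+2K^3E_\tau(i^*-1).$$

By (A.6), it remains to show that $E_\tau i^*\to1$ uniformly over the changes considered.

We have $E_\tau i^*=E_\tau\{1/F(V)\}$, where $V=\max(Y_0,0)-\bar w\ge-\bar w$. On $\{V>\epsilon\bar w/4\}$, we have $F(V)\ge1-o(1)$. Cover the complement by the events

$$\epsilon\bar w/4-i-1<V\le\epsilon\bar w/4-i,$$

for integers $0\le i\le(1+\epsilon/4)\bar w$. The standardized signal of $Y_0$ is at least $\bar w/(1-\epsilon)$. By Lemma 3(a), the $i$th event has probability at most $\exp[-\{1-o(1)\}(i+\epsilon\bar w/2)^2/2]$. On that event, Lemma 3(b) gives $F(V)\ge F(-i-1)\ge\exp\{-i^2/2-o(\bar w^2)\}$. These events contribute in total at most

$$C\bar w\exp\{-\epsilon^2\bar w^2/8+o(\bar w^2)\}\to0.\qquad∎$$

### A.7. Proof of Corollary 1

For $D=sd_*$ with $s>0$ fixed, the hypotheses of Theorems 3 and 4 hold, and

$$\frac{\Psi}{\ell_*}\to s^2-(s-r)_+^2,\qquad \frac{\Psi^\circ}{\ell_*}\to\min\Big\{\Big(\frac{rs}{r+s}\Big)^2,\frac{r^2}2\Big\}.$$

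The first limit is strictly increasing in $s$ and equals 1 at $s=\kappa(r)$. This proves (i).

For $r>\sqrt2$, the second limit crosses 1 at $s=r/(r-1)$. For $r<\sqrt2$, take instead $D=d_*e^{s\ell_*}$. Theorem 4 then gives $\log(\Gamma^\circ/d_*)=\{s+r^2/2+o(1)\}\ell_*$. This proves (iii).

If (ii) fails, then along a subsequence all the late delays are at most $D_1=sd_*/c^2$, for some fixed $s<\kappa(r)$. Apply Theorem 1 with $\Delta_1=c\Delta$, $t_0=\lceil\gamma/2\rceil$ and $D=\max\{D_1,\mathrm{EDD}_\Delta(T;0)\}$. For small $\eta$ it gives $\mathrm{ARL}(T)\le\gamma/2+o(\gamma)$, a contradiction. ∎

### A.8. Proof of Proposition 1

By (A.5), a finite $\mathrm{EDD}_\Delta$ forces $P(T>t)$ to decay exponentially when all means are zero. We show that it does not.

Each of Li's rules compares a continuous function of the last $H$ observations with a positive multiple of $\tilde v^{1/2}$. The estimator $\tilde v$ equals the average of $\{(X_i-X_j)'(X_k-X_l)\}^2/4$ over distinct training indices. Since $H<n_0$, the first two training observations enter no window.

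Fix a radius $\rho$. Suppose that these two observations lie within distance 1 of a sufficiently distant point, and that all other observations up to time $t$ have norm at most $\rho$. Then $\tilde v$ is so large that no alarm occurs by time $t$, and the distant point can be chosen independently of $t$. Hence

$$P(T>t)\ge c'\,P(\|X_1\|\le\rho)^t,$$

with $c'>0$ not depending on $t$. Since $\rho$ is arbitrary, no exponential rate of decay is possible. ∎
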